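\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Structured LQR by First Order Methods:\\ A Sharp Threshold for Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete-time Linear-Quadratic-Regulator (LQR) with the feedback gain confined to a sparsity pattern or, more generally, a closed convex set. This problem can have exponentially many local minima, and the general guarantees for first order methods stop at stationary points. We attach to each instance a dimensionless number $\theta$, the normalized spectral norm of the gradient at the constrained optimum, and show that the worst-case difficulty changes exactly at $\theta=1/2$. When $\theta\le1/2$, projected gradient descent with a soft-thresholded slack variable converges linearly to the global optimum from every stabilizing gain, structured or not. On instances with $\theta\le1/2+\varepsilon$, for any $\varepsilon>0$, the optimal cost is NP-hard to approximate within some constant factor, even for stable and well-conditioned plants. The positive result rests on a convexity property: wherever the normalized gradient has norm at most $1/2$, the tangent plane of the LQR cost lies below its entire graph. We also prove that uniformly stabilizable networks of subexponential growth fall below the threshold once the communication radius exceeds a constant independent of their size.
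\end{abstract}

{\bf Keywords:} Structured feedback; policy optimization; global convergence; computational complexity

\section{Introduction}
The LQR cost is a nonconvex function of the feedback gain, and yet gradient descent minimizes it. The reason is that the cost is coercive and gradient dominated, as shown by Fazel, Ge, Kakade and Mesbahi~\cite{FGKM} and by Bu, Mesbahi, Fazel and Mesbahi~\cite{BMFM}. Much of the interest in this direct approach comes from distributed control, where the gain must respect an information-exchange graph and the Riccati equation no longer gives the answer. For such structured problems, projected gradient descent was proposed in~\cite{MR}, and it is proved in~\cite{BMFM} to approach stationarity at a sublinear rate. That analysis stays in the connected component of the initial gain, and it does not bound the suboptimality of the result. It leaves open when a first order method can find the \emph{best} structured gain.

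There are serious obstacles. The structured stabilizing gains can form exponentially many components~\cite{FL}, and stabilization under several kinds of constraints on the gain is NP-hard~\cite{BT}. The changes of variables that make unstructured LQR convex~\cite{MZSJ} destroy the convexity of a sparsity constraint. Accordingly, the guarantees for gradient methods in output feedback~\cite{FP}, for proximal methods with structure-promoting penalties~\cite{Park}, and for Riemannian Newton methods~\cite{TM} concern stationary points or are local. The augmented Lagrangian method of~\cite{LFJ}, like ours, passes through unstructured gains, but it has no global guarantee. Semidefinite relaxations give bounds that need not be tight~\cite{FMKL}. Global results are available for finite-horizon controllers with memory under quadratic invariance~\cite{FZK}, and for gain-scheduled LQR under a star-convexity hypothesis~\cite{SBM}. On networks, truncating the centralized gain to $r$ hops loses an amount exponentially small in $r$~\cite{Shin}. Gradient methods for learning $r$-hop gains are proposed in~\cite{OZTL}, where convergence is left open.

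In this paper we measure a structured problem by the part of the gradient that the projection discards at the optimum. This matrix is the Lagrange multiplier of the constraint, so it records the marginal value of the missing links. Let $\theta_{\ca U}$ denote its spectral norm in the natural units of the problem. We prove the following.
\begin{itemize}
\item If $\theta_{\ca U}\le1/2$, a small modification of projected gradient descent converges linearly to the global minimizer from every stabilizing gain. This holds even when the feasible set is disconnected.
\item If $1/2$ is replaced by any larger number, no polynomial-time algorithm has a comparable guarantee unless $\mathrm P=\mathrm{NP}$.
\item On networks of subexponential growth, $\theta_{\ca U}$ decays exponentially with the communication radius, uniformly in the number of nodes. Beyond a constant radius, first order methods therefore find the exact optimal distributed gain.
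\end{itemize}
The threshold does not depend on the dimension, the pattern or the stability margin.

The main tool is an inequality for the inverses of two closed-loop covariances. It is a discrete-time Gaussian counterpart of the estimate of Bogachev and R\"ockner~\cite{BR} for logarithmic gradients of invariant measures, which suggested it. The algorithm uses standard components: exact penalization by a distance function~\cite{Clarke}, singular value thresholding~\cite{CCS}, and the descent analysis of proximal gradient methods~\cite{ABS,KNS}. Our contribution on this side is that one universal penalty removes every spurious stationary point.

We collect known facts in \S\ref{sec:prelim}. The main theorem and the convexity property are in \S\ref{sec:setup}. The algorithm is analyzed in \S\ref{sec:alg}, and the matching hardness result is proved in \S\ref{sec:hard}. Networks are treated in \S\ref{sec:net}, and \S\ref{sec:end} concludes.

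\section{Notation and Preliminaries}\label{sec:prelim}
The spectral, Frobenius and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle E,F\rangle=\Tr(E^\top F)$. The plant is $x_{t+1}=Ax_t+Bu_t$, with $n$ states, $m$ inputs, $(A,B)$ stabilizable and $B\ne0$. The matrices $Q,R,\Sigma$ are positive definite. Throughout, $\kappa\ge2$ is an upper bound on
\[
\|A\|,\quad \|B\|,\quad 1/\|B\|,\quad \|Q^{\pm1}\|,\quad \|R^{\pm1}\|,\quad \|\Sigma^{\pm1}\|.
\]
Put $A_K=A-BK$, and let $\ca S$ be the set of gains for which $A_K$ is Schur stable. For $K\in\ca S$, define $X_K$, $Y_K$ and $M_K$ by
\[
X_K=A_K^\top X_KA_K+Q+K^\top RK,\qquad Y_K=A_KY_KA_K^\top+\Sigma,\qquad M_K=RK-B^\top X_KA_K .
\]
The LQR cost is
\[
f(K)=\Tr(X_K\Sigma)=\Tr\big((Q+K^\top RK)Y_K\big),
\]
with $f=+\infty$ off $\ca S$. It equals the stationary expected stage cost when the plant is driven by white noise of covariance $\Sigma$. Its unconstrained minimizer is $K_*$, and a star subscript denotes evaluation there.

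\begin{proposition}[\cite{FGKM,BMFM}]\label{prop:known}
The function $f$ is real analytic on $\ca S$ and has compact sublevel sets. Its gradient is $\nabla f(K)=2M_KY_K$. For $K,K'\in\ca S$ and $\Delta=K'-K$,
\begin{equation}\label{eq:diff}
f(K')-f(K)=2\Tr(\Delta^\top M_KY_{K'})+\Tr\big(\Delta^\top(R+B^\top X_KB)\Delta Y_{K'}\big).
\end{equation}
\end{proposition}

Given $\Lambda\ge\kappa$, we write $\poly$ for $\Lambda^c$, where the absolute constant $c$ may change at each occurrence.

\begin{lemma}\label{lem:bounds}
If $f(K)\le\Lambda$, then $n$, $\|K\|_F$, $\|X_K\|$ and $\|Y_K\|$ are at most $\poly$. A Frobenius ball of radius $1/\poly$ around $K$ lies in $\ca S$, and on this ball $\|\nabla f\|_F$ and $\|\nabla^2f\|$ are at most $\poly$.
\end{lemma}
\begin{proof}
Since $X_K\succeq Q$ and $Y_K\succeq\Sigma$, the two expressions for $f$ give $\Tr X_K,\Tr Y_K\le\kappa\Lambda$ and $n,\|K\|_F^2\le\kappa^2\Lambda$. For $K'$ within $1/\poly$ of $K$, we therefore have $X_K-A_{K'}^\top X_KA_{K'}\succeq I/(2\kappa)$. Hence $K'\in\ca S$ and $\sum_t\|A_{K'}^t\|_F^2\le2\kappa\Tr X_K$. This sum bounds the solution operators of both Lyapunov equations at $K'$. Applying them to these equations and to their derivatives bounds $X_{K'}$, $Y_{K'}$ and their first derivatives. The formula for $\nabla f$ completes the proof.
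\end{proof}

\section{Problem Setup and a Convexity Property}\label{sec:setup}
\subsection{Structured LQR and the threshold}
Let $\ca U$ be a closed convex set of gains that contains $0$ and meets $\ca S$. The main example is a sparsity pattern, that is, the subspace of gains that vanish in prescribed entries. We are interested in
\[
f_{\ca U}=\min_{K\in\ca U}f(K).
\]
A gain $K\in\ca U\cap\ca S$ is \emph{stationary} if $\langle\nabla f(K),S-K\rangle\ge0$ for all $S\in\ca U$. Define
\[
H=R+B^\top QB,\qquad \ca W(G)=\|\Sigma^{-1/2}BH^{-1/2}\|\;H^{-1/2}G\,\Sigma^{-1/2},\qquad \theta(K)=\|\ca W(\nabla f(K))\|.
\]
The linear map $\ca W$ is self-adjoint and invertible. The number $\theta(K)$ is unchanged by linear changes of the state and input coordinates, and by rescaling the cost or $\Sigma$. When $B=Q=R=\Sigma=I$, it equals $\|\nabla f(K)\|/2$. Let $\theta_{\ca U}$ be the largest value of $\theta$ on the compact set of global minimizers of $f$ over $\ca U$.

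\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] A stationary point $\bar K$ with $\theta(\bar K)\le1/2$ is the unique global minimizer of $f$ over $\ca U$. If $\theta_{\ca U}\le1/2$, then from every $K_0\in\ca S$ and for every $\epsilon\in(0,1/2)$, iteration~\eqref{eq:alg} below, with a constant stepsize, produces $S\in\ca U\cap\ca S$ with
\[
\|S-\bar K\|_F\le\epsilon,\qquad f(S)\le f_{\ca U}+\epsilon
\]
in at most $(\kappa+f(K_0))^{c}\log(1/\epsilon)$ steps. Here $c$ is an absolute constant.
\item[(b)] For every $\varepsilon>0$ there are constants $\delta>0$ and $\kappa$ such that approximating $f_{\ca U}$ within a factor $1+\delta$ is NP-hard on instances with $\theta_{\ca U}\le1/2+\varepsilon$. This holds even when the data are bounded by $\kappa$ as in \S\ref{sec:prelim}, $A$ is Schur stable, $f(0)\le\kappa n$, and $\ca U$ is a sparsity pattern with one free entry in each row.
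\end{enumerate}
\end{theorem}

On the instances in (b), the bound in (a) with $K_0=0$ would be polynomial in $n$. The two statements thus differ only in the bound on $\theta_{\ca U}$.

\subsection{Tangent planes of the LQR cost}
For $K\in\ca S$, put $\varrho_K=\big(1-\|\Sigma^{-1/2}Y_K\Sigma^{-1/2}\|^{-1}\big)^{1/2}\in[0,1)$.

\begin{theorem}\label{thm:tangent}
For all $K,K'\in\ca S$, with $\Delta=K'-K$,
\begin{equation}\label{eq:tangent}
f(K')\ge f(K)+\langle\nabla f(K),\Delta\rangle+\big(1-(1+\varrho_K)\theta(K)\big)\Tr(\Delta^\top H\Delta Y_{K'}).
\end{equation}
\end{theorem}

The two gains may be far apart, and the segment between them may leave $\ca S$. We first compare their covariances.

\begin{lemma}\label{lem:cov}
For all $K,K'\in\ca S$,
\[
\big\|\Sigma^{1/2}(Y_K^{-1}-Y_{K'}^{-1})Y_{K'}^{1/2}\big\|_F\le(1+\varrho_K)\big\|\Sigma^{-1/2}B(K'-K)Y_{K'}^{1/2}\big\|_F .
\]
\end{lemma}
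\begin{proof}
Both sides are invariant under a change of state coordinates, so we may take $\Sigma=I$. Write $F=A_K$ and $Y=Y_K$, and use primes for the objects associated with $K'$. Put $v=\|(F'-F)Y'^{1/2}\|_F$.

The idea is to run the stationary closed loop backwards in time. Two consecutive states $(x,x^+)$ have covariance
\[
\Gamma=\begin{pmatrix}Y&YF^\top\\ FY&Y\end{pmatrix}.
\]
The regression of $x^+$ on $x$ has coefficient $F$ and residual covariance $I$. The regression of $x$ on $x^+$ has coefficient $P=YF^\top Y^{-1}$ and residual covariance $V=Y-PYP^\top$. The two corresponding block factorizations of $\Gamma$ give $\det V=1$. They also give two expressions for the quadratic form of $\Gamma^{-1}$:
\[
x^\top Y^{-1}x+\|x^+-Fx\|^2=(x^+)^\top Y^{-1}x^++\|V^{-1/2}(x-Px^+)\|^2 .
\]
Take the expectation of this identity with $(x,x^+)$ centered and of covariance $\Gamma'$. The first terms on the two sides cancel, leaving
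\[
n+v^2=\Tr(V^{-1}V')+\|V^{-1/2}(P'-P)Y'^{1/2}\|_F^2 .
\]
As $\det V=\det V'=1$, the arithmetic-geometric mean inequality gives $\Tr(V^{-1}V')\ge n$. Hence
\begin{equation}\label{eq:back}
\|V^{-1/2}(P'-P)Y'^{1/2}\|_F\le v .
\end{equation}
From $FYF^\top=Y-I$ we obtain $FP=I-Y^{-1}$ and $FVF^\top=I-Y^{-1}$. Thus $\|FV^{1/2}\|=\varrho_K$ and
\[
Y^{-1}-Y'^{-1}=F'P'-FP=F(P'-P)+(F'-F)P' .
\]
Multiply on the right by $Y'^{1/2}$. The first term then has Frobenius norm at most $\varrho_Kv$ by~\eqref{eq:back}. The second has norm at most $v$, because $P'Y'P'^\top=Y'-V'\preceq Y'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tangent}]
We have $R+B^\top X_KB\succeq H$ and
\[
2M_K(Y_{K'}-Y_K)=\nabla f(K)(Y_K^{-1}-Y_{K'}^{-1})Y_{K'}.
\]
With $D=H^{1/2}\Delta Y_{K'}^{1/2}$, identity~\eqref{eq:diff} therefore shows that $f(K')-f(K)-\langle\nabla f(K),\Delta\rangle$ is at least
\[
\|D\|_F^2+\big\langle D,\ (H^{-1/2}\nabla f(K)\Sigma^{-1/2})\,\Sigma^{1/2}(Y_K^{-1}-Y_{K'}^{-1})Y_{K'}^{1/2}\big\rangle .
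\]
By Lemma~\ref{lem:cov}, the inner product is bounded in absolute value by $(1+\varrho_K)\theta(K)\|D\|_F^2$.
\end{proof}

\begin{corollary}\label{cor:cert}
Let $h$ be a convex function of the gain, possibly taking the value $+\infty$. If $K\in\ca S$, $-\nabla f(K)\in\partial h(K)$ and $\theta(K)\le1/2$, then $K$ is the unique global minimizer of $f+h$.
\end{corollary}
\begin{proof}
Add the subgradient inequality for $h$ to~\eqref{eq:tangent}, and use $\varrho_K<1$.
\end{proof}

Taking $h$ to be the indicator of $\ca U$ proves the first assertion of Theorem~\ref{thm:main}(a). It lets one certify a stationary point found by any local method by computing a single singular value. The corollary also applies to penalties. For example, let $B=Q=R=\Sigma=I$, and let $(\gamma_{ij})$ be a nonnegative matrix of spectral norm at most one. All subgradients of $\sum\gamma_{ij}|K_{ij}|$ then have norm at most one. So $f(K)+\sum\gamma_{ij}|K_{ij}|$ has exactly one stationary point, for every $A$.

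\begin{remark}\label{rem:traps}\rm
Projected gradient descent can fail below the threshold. Let $A$ be the $3\times3$ upper shift, $B=e_3$, $Q=\Sigma=I$ and $R=1$, so that $K_*=0$. Let $\ca U$ consist of the gains $t(-0.729,\,2.43,\,-2.7)$; this is a sparsity pattern in suitable state coordinates. The closed-loop polynomial is $(1-t)z^3+t(z-0.9)^3$. It is stable at $t=0$ and $t=1$, while at $t=8/9$ it has a root of modulus $1.8/\sqrt3>1$. A direct sum of $N$ copies thus has $\theta_{\ca U}=0$ and at least $2^N$ feasible components, each containing a local minimizer.
\end{remark}

\section{Projected Gradient Descent with a Slack Variable}\label{sec:alg}
We allow the gain to leave $\ca U$, at a price chosen to match Theorem~\ref{thm:tangent}. For $Z=(S,L)$ with $S\in\ca U$, define
\[
\ca TZ=S+\ca W(L),\qquad \Phi(Z)=f(\ca TZ)+\tfrac12\|L\|_* .
\]
Let $P_{\ca U}$ be the Euclidean projection onto $\ca U$, and let $\ca D_a$ replace each singular value $s$ of a matrix by $\max(s-a,0)$. The iteration is
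\begin{equation}\label{eq:alg}
\begin{aligned}
S_{j+1}&=P_{\ca U}\big(S_j-\eta\nabla f(K_j)\big),\\
L_{j+1}&=\ca D_{\eta/2}\big(L_j-\eta\,\ca W(\nabla f(K_j))\big),\\
K_{j+1}&=S_{j+1}+\ca W(L_{j+1}).
\end{aligned}
\end{equation}
It starts from any $K_0\in\ca S$, with $S_0=P_{\ca U}K_0$ and $L_0=\ca W^{-1}(K_0-S_0)$. When $L_j=0$ and $\theta(K_j)\le1/2$, the step is an ordinary projected gradient step.

In this section $\Lambda=\kappa+\Phi(Z_0)$. Since $\|K_0-S_0\|_F\le\|K_0\|_F$, Lemma~\ref{lem:bounds} shows that $\Lambda$ is bounded by a fixed power of $\kappa+f(K_0)$.

\begin{theorem}\label{thm:alg}
For $0<\eta\le1/\poly$, every $K_j$ is stabilizing and $\Phi(Z_j)$ decreases to $\min\Phi$. Moreover $\min\Phi\le f_{\ca U}$, with equality if and only if $\theta_{\ca U}\le1/2$. In that case, with $\bar K$ the minimizer of $f$ over $\ca U$,
\begin{equation}\label{eq:rate}
\|S_j-\bar K\|_F^2+\|L_j\|_F^2\le\poly\cdot(1+\eta/\poly)^{-j}.
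\end{equation}
If $\theta_{\ca U}<1/2$, then $L_j=0$ for all large $j$.
\end{theorem}

The proof shows that the slack variable restores gradient dominance. Let $g(Z)$ equal $\frac12\|L\|_*$ if $S\in\ca U$ and $+\infty$ otherwise. Write $\partial\Phi(Z)=\ca T^*\nabla f(\ca TZ)+\partial g(Z)$, where $\ca T^*G=(G,\ca W(G))$. By Proposition~\ref{prop:known} and Lemma~\ref{lem:bounds}, the set $\{\Phi\le\Lambda\}$ is compact and has diameter at most $\poly$.

\begin{lemma}\label{lem:dom}
If $\Phi(Z),\Phi(Z')\le\Lambda$ and $E\in\partial\Phi(Z)$, then
\[
\Phi(Z)-\Phi(Z')\le\poly\cdot\|E\|_F\|Z-Z'\|_F .
\]
In particular, on every instance, all stationary points of $\Phi$ are global minimizers.
\end{lemma}
\begin{proof}
Let $K=\ca TZ$, $K'=\ca TZ'$ and $\Delta=K'-K$. Subgradients of $\frac12\|L\|_*$ have spectral norm at most $1/2$. The second component of $E$ therefore gives $\theta(K)\le\frac12+\|E\|_F$. Adding the subgradient inequality for $g$ to~\eqref{eq:tangent}, we get
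\[
\Phi(Z')-\Phi(Z)\ge\langle E,Z'-Z\rangle-2\|E\|_F\Tr(\Delta^\top H\Delta Y_{K'}).
\]
The trace is at most $\poly\cdot\|Z-Z'\|_F^2\le\poly\cdot\|Z-Z'\|_F$. The last assertion follows by taking $E=0$, since $\Lambda$ may be enlarged.
\end{proof}

\begin{lemma}\label{lem:growth}
Suppose that $\theta_{\ca U}\le1/2$, and put $\bar Z=(\bar K,0)$. Then $\bar Z$ minimizes $\Phi$, and on $\{\Phi\le\Lambda\}$,
\[
\|Z-\bar Z\|_F^2\le\poly\cdot(\Phi(Z)-f_{\ca U}).
\]
\end{lemma}
\begin{proof}
Let $K=\ca TZ$, $G=\nabla f(\bar K)$ and $r=\Phi(Z)-f_{\ca U}$. Theorem~\ref{thm:tangent} at $\bar K$ gives
\begin{equation}\label{eq:growth}
r\ge\langle G,K-\bar K\rangle+\tfrac12\|L\|_*+\frac{1-\varrho_{\bar K}}{2\kappa^2}\|K-\bar K\|_F^2 .
\end{equation}
By stationarity and $\|\ca W(G)\|\le1/2$,
\[
\langle G,K-\bar K\rangle=\langle G,S-\bar K\rangle+\langle\ca W(G),L\rangle\ge-\tfrac12\|L\|_* .
\]
Hence $r\ge0$, and in particular $f(\bar K)\le\Lambda$. Lemma~\ref{lem:bounds} now gives $1-\varrho_{\bar K}\ge1/\poly$, so $\|K-\bar K\|_F^2\le\poly\cdot r$. Using~\eqref{eq:growth} once more, together with $r\le\Lambda$,
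\[
\tfrac12\|L\|_*\le r+\|G\|_F\|K-\bar K\|_F\le\poly\cdot\sqrt r .
\]
The same bound follows for $S-\bar K=K-\bar K-\ca W(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Iteration~\eqref{eq:alg} is the proximal gradient method for $f\circ\ca T+g$; see~\cite{CCS} for the proximal map of the nuclear norm. Thus
\[
\Xi=(Z_j-Z_{j+1})/\eta-\ca T^*\nabla f(K_j)\in\partial g(Z_{j+1}).
\]
Suppose that $\Phi(Z_j)\le\Lambda$. We have
\[
\|S_{j+1}-S_j\|_F\le\eta\|\nabla f(K_j)\|_F,\qquad
\|L_{j+1}-L_j\|_F\le\eta\|\ca W(\nabla f(K_j))\|_F+\eta\sqrt n/2 .
\]
For $\eta\le1/\poly$, the segment from $K_j$ to $K_{j+1}$ therefore stays in the ball of Lemma~\ref{lem:bounds}, and the gradient of $f\circ\ca T$ is $(1/\eta)$-Lipschitz between $Z_j$ and $Z_{j+1}$. Taylor's inequality and the subgradient inequality for $\Xi$ give
\[
\Phi(Z_{j+1})\le\Phi(Z_j)-\frac1{2\eta}\|Z_{j+1}-Z_j\|_F^2 .
\]
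By induction, all iterates stay in the sublevel set. The element $E_{j+1}=\ca T^*\nabla f(K_{j+1})+\Xi$ of $\partial\Phi(Z_{j+1})$ has norm at most $2\|Z_{j+1}-Z_j\|_F/\eta$. Hence
\begin{equation}\label{eq:descent}
\|E_{j+1}\|_F^2\le\frac8\eta\big(\Phi(Z_j)-\Phi(Z_{j+1})\big).
\end{equation}
So $E_j\to0$, and Lemma~\ref{lem:dom} gives $\Phi(Z_j)\to\min\Phi$.

Taking $L=0$ shows that $\min\Phi\le f_{\ca U}$. If equality holds, then $(\bar K,0)$ minimizes $\Phi$ for each constrained minimizer $\bar K$, and optimality in $L$ gives $\theta(\bar K)\le1/2$. The converse is part of Lemma~\ref{lem:growth}.

Now let $\theta_{\ca U}\le1/2$ and $r_j=\Phi(Z_j)-f_{\ca U}$. Lemmas~\ref{lem:dom} and~\ref{lem:growth} give $r_{j+1}\le\poly\cdot\|E_{j+1}\|_F\sqrt{r_{j+1}}$. With~\eqref{eq:descent}, this yields
\begin{equation}\label{eq:contract}
r_{j+1}\le(1+\eta/\poly)^{-1}r_j ,
\end{equation}
and~\eqref{eq:rate} follows from Lemma~\ref{lem:growth}. Finally, the spectral norm of the argument of $\ca D_{\eta/2}$ in~\eqref{eq:alg} tends to $\eta\theta_{\ca U}$. If $\theta_{\ca U}<1/2$, this argument is eventually mapped to zero.
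\end{proof}

Take $\eta=1/\poly$. By Lemma~\ref{lem:bounds}, once $\|S_j-\bar K\|_F\le\epsilon/\poly$, the gain $S_j$ is stabilizing and $f(S_j)\le f_{\ca U}+\epsilon$. Thus~\eqref{eq:rate} completes the proof of Theorem~\ref{thm:main}(a).

\begin{remark}\rm
Each step requires two Lyapunov equations, one projection and one singular value decomposition. For a sparsity pattern these need not be computed exactly. Inequality~\eqref{eq:contract} holds for one step from any point of $\{\Phi\le\Lambda\}$, and $\Phi$ is locally $\poly$-Lipschitz near that set. An error $\epsilon'$ per step therefore adds only $\poly\cdot\epsilon'$ to the right side of~\eqref{eq:contract}, and accuracy $\epsilon'=\epsilon^2/\poly$ suffices.
\end{remark}

\section{Hardness above the Threshold}\label{sec:hard}
We now prove Theorem~\ref{thm:main}(b). Fix $\varepsilon>0$. We construct a subsystem with one adjustable gain that has two optimal settings, at both of which $\theta$ is close to $1/2$. We then place a copy at each vertex of a graph and couple the copies weakly, so that neighbors prefer different settings. Because $\theta$ is a spectral norm, it does not accumulate over the copies.

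The reduction is from maximum cut. There is a constant $\gamma>0$ such that it is NP-hard to estimate the maximum cut size $\mathrm{mc}(\ca G)$ of a cubic graph $\ca G$ on $N$ vertices within an additive error $\gamma N$~\cite{AK,BK}.

\subsection{A subsystem with two optimal gains}
Put
\[
A_c=\begin{pmatrix}-1/2&-1\\1&-1/2\end{pmatrix},\qquad
Q_c=\begin{pmatrix}1/8&-1/32\\-1/32&31/256\end{pmatrix}\succ0,\qquad
\ell=(-1/2,\ 1/16).
\]
For a row vector $a$ such that $A_c-e_1a$ is Hurwitz, define the continuous-time cost
\begin{equation}\label{eq:chi}
\chi(a)=\Tr\big((Q_c+(a-\ell)^\top(a-\ell))Y\big),\qquad (A_c-e_1a)Y+Y(A_c-e_1a)^\top+I=0 .
\end{equation}
The following computation is carried out in Appendix~\ref{app}.

\begin{lemma}\label{lem:chi}
The matrix $F_k=A_c-ke_1e_1^\top$ is Hurwitz exactly when $k>-1$. For such $k$,
\[
\chi(k,0)=\frac{1+k}2+\omega(k),\qquad \omega(k)=\frac{2k^2}{(k+1)(2k+5)},\qquad
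\partial_2\chi(k,0)=\frac{-8k^2}{(k+1)(2k+5)^2}.
\]
Consequently $\nabla\chi(k,0)\to(1/2,0)$ both as $k\to0$ and as $k\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:tie}
There are a rational $\mu>0$ and a real $s$ with the following property. The set $\ca Z$ of minimizers of $\omega(k)+\mu k^2-sk$ on $(-1,\infty)$ is compact, has at least two points, and satisfies $\|\nabla\chi(k,0)\|\le(1+\varepsilon)/2$ for all $k\in\ca Z$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:chi}, the gradient bound holds on $[0,\zeta]\cup[1/\zeta,\infty)$ for some $\zeta\in(0,1)$. Choose $\mu$ so small that $3\sqrt\mu<1$ and $\omega(k)>3\sqrt\mu\,k$ on $[\zeta,1/\zeta]$.

For $s\in[0,3\sqrt\mu]$, comparison with $k=0$ shows that every minimizer satisfies $\omega(k)+\mu k^2\le sk$. It therefore lies in $[0,\zeta]$ or in $[1/\zeta,3/\sqrt\mu]$. For $s=0$ the minimizer is $0$. For $s=3\sqrt\mu$, the function is below $-1$ at $k=1/\sqrt\mu$ and above $-1$ on $[0,\zeta]$, so the minimizers lie in the second interval. For each interval, the set of $s$ for which it contains a minimizer is closed. These two nonempty closed sets cover $[0,3\sqrt\mu]$, and so they intersect.
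\end{proof}

Fix such $\mu$ and $s$. Let $b(k)$ be $\omega(k)+\mu k^2-sk$ minus its minimum value, and write the smallest and largest points of $\ca Z$ as $k_c\pm\rho$, with $\rho>0$.

\subsection{The coupled system}
Let $\sigma>0$ be a small rational number, and put $\tau=\sigma^3$. Choose a rational $\alpha$ such that
\begin{equation}\label{eq:alpha}
\big|\tfrac12+s-2\mu\alpha+6\mu\sigma^2(k_c-\alpha)\big|\le\sigma^3 .
\end{equation}
Let $\ca G$ be a cubic graph with $N$ vertices, edge set $\ca E$ and adjacency matrix $\Omega$. Vertex $i$ has state $(\xi_i,\nu_i,z_i)\in\mathbb R^2\times\mathbb R\times\mathbb R$, a scalar input $u_i$, and dynamics
\[
\xi_i^+=(I+\tau A_c)\xi_i+e_1u_i,\qquad \nu_i^+=0,\qquad z_i^+=u_i+\tau(\ell\xi_i+\alpha\nu_i).
\]
The matrix $\Sigma$ is block diagonal with respect to $(\xi,\nu,z)$, with blocks $I$, $\mu(I+\sigma\Omega)/\tau$ and $I/\tau$. The stage cost is
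\[
\tau^2\sum_i\xi_i^\top Q_c\xi_i+\|\nu\|^2+z^\top(I+\sigma\Omega)z+\tau\|u\|^2 .
\]
The admissible feedback laws are
\begin{equation}\label{eq:law}
u_i=-\tau k_i(\xi_{i,1}+\nu_i),\qquad k_i\in\mathbb R .
\end{equation}
Replacing the coordinate $\nu_i$ by $\xi_{i,1}+\nu_i$ turns~\eqref{eq:law} into a sparsity pattern with one free entry per row. This changes neither $f$ nor $\theta$, so we keep the present coordinates. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\sigma\to0$ and are uniform over all cubic graphs.

For any stabilizing gain, write $K=\tau\hat K$ and $\hat Y=\tau Y_K$. Let $\hat C$ be block diagonal over the vertices with blocks $(\ell,\alpha,0)$, and let $\hat Q$ be block diagonal with blocks $\mathrm{diag}(Q_c,0,0)$. Substituting the equations for $\nu^+$ and $z^+$ in the stationary cost gives
\begin{equation}\label{eq:fhat}
\begin{aligned}
f(K)&=N(1+\mu)/\tau+\tau\hat f(\hat K),\\
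\hat f(\hat K)&=\Tr\Big(\hat Y\big[\hat Q+(\hat K-\hat C)^\top(I+\sigma\Omega)(\hat K-\hat C)+\tau\hat K^\top\hat K\big]\Big).
\end{aligned}
\end{equation}
In particular $\nabla f(K)=\nabla\hat f(\hat K)$.

Under~\eqref{eq:law} the closed loop is block diagonal over the vertices, and therefore
\begin{equation}\label{eq:pair}
\hat f=\sum_i\phi(k_i)+2\sigma^2\sum_{ij\in\ca E}\psi(k_i,k_j).
\end{equation}
Here $\phi$ is $\hat f$ for a single vertex, and $\psi(k,k')=\mu\sum_{t\ge0}h_t(k)h_t(k')$, where $h_t(k)$ is the value of $(\hat K-\hat C)x_t$ for a single vertex with gain $k$ started at $(\xi,\nu,z)=(0,1,0)$. Since $\psi(k,k)\le\phi(k)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\psi(k,k')|\le\sqrt{\phi(k)\phi(k')} .
\end{equation}

\begin{lemma}\label{lem:expand}
Let $J\subset(-1,\infty)$ be compact. For small $\sigma$, all laws~\eqref{eq:law} with $k_i\in J$ are stabilizing, and uniformly over them,
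\begin{align}
\hat f&=Nc_\sigma+\sum_ib(k_i)+2\mu\sigma^2\sum_{ij\in\ca E}(k_i-k_c)(k_j-k_c)+O(N\sigma^3),\label{eq:energy}\\
\theta(K)&=\max_i\|\nabla\chi(k_i,0)\|+O(\sigma),\label{eq:thetalim}
\end{align}
where $c_\sigma$ depends on neither the graph nor the gains. Also, $\phi(k)=O(1)$ and $\phi(k)-\phi(k')=b(k)-b(k')+O(\sigma^2)$ for $k,k'\in J$.
\end{lemma}
\begin{proof}
The nonzero closed-loop eigenvalues at vertex $i$ are those of $I+\tau F_{k_i}$, which is Schur stable for small $\tau$.

For the moment, fix an arbitrary graph and regard $\tau,\sigma,\alpha,\hat K$ as independent variables. Let $\Pi$ be the projection onto the $\xi$ coordinates. The closed loop has the form $\Pi+\tau F$, with $F$ affine in $(\alpha,\hat K)$, and
\[
\hat Y=(\Pi+\tau F)\hat Y(\Pi+\tau F)^\top+\tau\Pi+\mathrm{diag}\big(0,\mu(I+\sigma\Omega),I\big).
\]
After division by $\tau$, the $\xi\xi$ block of this equation reads $\Pi(F\hat Y+\hat YF^\top+\tau F\hat YF^\top)\Pi+\Pi=0$. At $\tau=0$ the other blocks say that $\hat Y=\mathrm{diag}(\hat Y_{\xi\xi},\mu(I+\sigma\Omega),I)$, and the $\xi\xi$ block becomes the continuous Lyapunov equation for $F_{\xi\xi}$. This linear system for $\hat Y$ is nonsingular when $F_{\xi\xi}$ is Hurwitz. Near such gains, $\hat f$ thus extends analytically to $\tau=0$, jointly in all the variables.

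For a single vertex, the value at $\tau=0$ is
\begin{equation}\label{eq:single}
\chi(\hat K_\xi)+\mu(\hat K_\nu-\alpha)^2+\hat K_z^2 .
\end{equation}
Using the graphs with one vertex and with one edge, we obtain on $J$
\[
\phi(k)=\tfrac{1+k}2+\omega(k)+\mu(k-\alpha)^2+O(\tau),\qquad \psi(k,k')=\mu(k-\alpha)(k'-\alpha)+O(\tau).
\]
The claims about $\phi$ follow from~\eqref{eq:alpha}. In a cubic graph, $\sum_{\ca E}(k_i-\alpha)(k_j-\alpha)$ differs from $\sum_{\ca E}(k_i-k_c)(k_j-k_c)$ by $3(k_c-\alpha)\sum_ik_i$ plus a constant multiple of $N$. Substituting in~\eqref{eq:pair} and using~\eqref{eq:alpha} gives~\eqref{eq:energy}.

We turn to the gradient. As the closed loop is block diagonal, the $(i,j)$ blocks of $X_K$, $Y_K$ and $M_K$ vanish unless $i$ and $j$ are equal or adjacent, and they depend only on these two vertices. Hence $\nabla f=2M_KY_K$ has at most ten nonzero blocks in each block row and column. Its $(i,j)$ block is the same as in the subgraph induced by $i$, the neighbors of $i$, and $j$. There are finitely many graphs on at most five vertices. By analyticity, each block is therefore within $O(\sigma)$ of its value at $\sigma=\tau=0$. At $\sigma=0$ the gradient is block diagonal, with the single-vertex gradients as its blocks. By~\eqref{eq:single},
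\[
\|\nabla f(K)\|=O(1),\qquad \|\nabla f(K)\Pi\|=\max_i\|\nabla\chi(k_i,0)\|+O(\sigma).
\]
Finally, $H=I+O(\sigma)$, $\Sigma^{-1/2}=\Pi+O(\sqrt\tau)$ and $B^\top\Sigma^{-1}B=(1+\tau)I$. This proves~\eqref{eq:thetalim}.
\end{proof}

\begin{lemma}\label{lem:loc}
At every global minimizer among the laws~\eqref{eq:law}, $\max_i\mathrm{dist}(k_i,\ca Z)=o(1)$.
\end{lemma}
\begin{proof}
Put $k_+=k_c+\rho$, and let $p$ be the largest of $\phi(k_+)$ and the values $\phi(k_i)$. Replacing one $k_i$ by $k_+$ cannot lower the cost. So by~\eqref{eq:pair} and~\eqref{eq:cs},
\begin{equation}\label{eq:swap}
\phi(k_i)\le\phi(k_+)+12\sigma^2p\qquad\text{for every }i .
\end{equation}
Hence $p=O(1)$. For a single vertex, $\phi(k)\ge\mu(k-\alpha)^2+\Tr(Q_cY)$, where $Y=\hat Y_{\xi\xi}\succeq0$ solves
\[
F_kY+YF_k^\top+I+\tau\big(F_kYF_k^\top+\mu k^2e_1e_1^\top\big)=0 .
\]
Thus the gains $k_i$ and the corresponding matrices $Y$ stay bounded as $\sigma\to0$. Any limit point satisfies $F_kY+YF_k^\top+I=0$ with $Y\succeq0$, which forces $F_k$ to be Hurwitz. For small $\sigma$, all $k_i$ therefore lie in a fixed compact subset of $(-1,\infty)$. Lemma~\ref{lem:expand} and~\eqref{eq:swap} now give $b(k_i)=O(\sigma^2)$, and the claim follows since $b$ vanishes only on $\ca Z$.
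\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Lemmas~\ref{lem:tie} and~\ref{lem:loc} and equation~\eqref{eq:thetalim} give $\theta_{\ca U}\le1/2+\varepsilon$ for small $\sigma$.

The function $\sum_{\ca E}(k_i-k_c)(k_j-k_c)$ is affine in each variable. Its minimum over a cube $|k_i-k_c|\le\rho'$ is therefore attained at a corner, and equals $\rho'^2(3N/2-2\,\mathrm{mc}(\ca G))$. For a lower bound in~\eqref{eq:energy}, use $b\ge0$ and Lemma~\ref{lem:loc}, with $\rho'=\rho+o(1)$. For an upper bound, take $k_i=k_c\pm\rho$ according to a maximum cut. We obtain
\[
\min\hat f=Nc_\sigma+2\mu\rho^2\sigma^2\big(3N/2-2\,\mathrm{mc}(\ca G)+o(1)N\big).
\]
Now fix $\sigma$ so small that the last $o(1)$ is at most $\gamma/2$ in absolute value. All parameters are then constants depending only on $\varepsilon$, and the instance can be written down in polynomial time. Its data are bounded by a constant $\kappa$, the open loop is stable, and $f_{\ca U}\le f(0)\le\kappa n$ with $n=4N$.

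By~\eqref{eq:fhat}, a $(1+\delta)$-approximation of $f_{\ca U}$ determines $\min\hat f$ within $4\delta\kappa N/\tau$. Take $\delta$ small, and build a sufficiently accurate rational approximation of $c_\sigma$ into the reduction. This determines $\mathrm{mc}(\ca G)$ within $\gamma N$.
\end{proof}

\section{Distributed Synthesis on Networks}\label{sec:net}
The number $\theta_{\ca U}$ is defined through the solution. We now give conditions on the data that place a problem below the threshold.

Assign each state and input coordinate to a node of a connected graph, and let $d(a,b)$ be the distance between the nodes of coordinates $a$ and $b$. Assume that:
\begin{enumerate}
\item[(N1)] the entries of $A,B,Q,R,\Sigma$ vanish when $d>1$;
\item[(N2)] $\|X_*\|\le\kappa$, which expresses uniform stabilizability;
\item[(N3)] at most $p(k)$ coordinates lie within distance $k$ of any node, where $\log p(k)=o(k)$.
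\end{enumerate}
The coupling between nodes need not be weak. In this section, $C,c>0$ and $q\in(0,1)$ denote constants that depend only on $\kappa$ and the function $p$.

\begin{theorem}\label{thm:net}
There is $r_0=r_0(\kappa,p)$ with the following property. If $r\ge r_0$ and the sparsity pattern $\ca U$ allows all entries with $d\le r$, then
\[
\theta_{\ca U}\le Ce^{-cr}<1/2 .
\]
Thus~\eqref{eq:alg} converges linearly to the unique optimal gain $\bar K\in\ca U$ from every stabilizing gain. Moreover, ordinary projected gradient descent from $P_{\ca U}K_*$, with a suitable constant stepsize, satisfies $\|K_j-\bar K\|\le Cq^j$.
\end{theorem}

Call a matrix \emph{local} if $|T_{ab}|\le Ce^{-cd(a,b)}$. By (N3), products of local matrices are local. We use the following result of Shin, Lin, Qu, Wierman and Anitescu~\cite[Theorem 3.3]{Shin}. Suppose that $A,B,Q,R$ are sparse as in (N1) and bounded, and that $R^{-1}$ is bounded. Suppose also that $(A,B)$ and $(A^\top,Q^{1/2})$ admit bounded stabilizing gains whose closed-loop powers are bounded by $Cq^k$. Then the blocks of $K_*$ decay exponentially with $d$, with constants depending only on these bounds. In our setting the first pair is stabilized by $K_*$, since (N2) gives $\|A_*^k\|^2\le\kappa^2(1-\kappa^{-2})^k$. The second is stabilized by $Q^{-1/2}A^\top$. So $K_*$ is local.

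We also need a standard interpolation argument, in the spirit of~\cite{DMS}.

\begin{lemma}\label{lem:interp}
If $T$ is local and $\|T^k\|\le Cq^k$ for all $k\ge0$, then, with new constants, $|(T^k)_{ab}|\le Cq^ke^{-cd(a,b)}$.
\end{lemma}
\begin{proof}
The norm $\max_a\sum_b|T_{ab}|e^{cd(a,b)/2}$ is submultiplicative, and by (N3) it is bounded by a constant $C_1$. So $|(T^k)_{ab}|$ is at most $C_1^ke^{-cd(a,b)/2}$, and also at most $Cq^k$. Take a weighted geometric mean of the two bounds, with a small weight on the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $\|E\|_s$ be the largest absolute row or column sum of $E$. This norm is submultiplicative, dominates the spectral norm, and is not increased by $P_{\ca U}$.

Apply Lemma~\ref{lem:interp} to $A_*$. It shows that $X_*$, $Y_*$ and $H_*=R+B^\top X_*B$ are local, and that the solution operators of both Lyapunov equations at $K_*$ are bounded by $C$ in the norm $\|\cdot\|_s$. On a ball $\|D\|_s\le c$, the gain $K_*+D$ is stabilizing, with Lyapunov matrix $X_*$. Neumann series bound $X_{K_*+D}$, $Y_{K_*+D}$ and their first two derivatives on this ball, in the same norm. Since $M_*=0$ and the derivative of $X_K$ vanishes at $K_*$,
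\[
\nabla f(K_*+D)=2H_*DY_*+\ca R(D),
\]
where $\ca R(0)=0$ and
\begin{equation}\label{eq:rem}
\|\ca R(D)-\ca R(D')\|_s\le C(\|D\|_s+\|D'\|_s)\|D-D'\|_s .
\end{equation}

Take $\eta=1/(2\|H_*\|\|Y_*\|)$, and define $T(E)=E-2\eta P_{\ca U}(H_*EY_*)$ on $\ca U$. In the Frobenius inner product, $T$ is self-adjoint with spectrum in $[0,1-c]$. As a matrix indexed by pairs $(a,b)$, it is local for the distance $d(a,a')+d(b,b')$, which has growth at most $p^2$. Lemma~\ref{lem:interp} therefore gives
\[
|(T^kE)_{ab}|\le Cq^k\sum_{a',b'}e^{-cd(a,a')}\,|E_{a'b'}|\,e^{-cd(b',b)},
\]
and so $\|T^kE\|_s\le Cq^k\|E\|_s$. Fix this $q$. The norm $\|E\|'=\sup_{k\ge0}q^{-k}\|T^kE\|_s$ is equivalent to $\|\cdot\|_s$ with constant $C$, and $\|TE\|'\le q\|E\|'$.

Put $D_0=K_*-P_{\ca U}K_*$. Locality of $K_*$ gives $\|D_0\|_s\le Ce^{-cr}$. In the variable $E=K-P_{\ca U}K_*$, a projected gradient step is the map
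\[
E\mapsto T(E)+2\eta P_{\ca U}(H_*D_0Y_*)-\eta P_{\ca U}\ca R(E-D_0).
\]
By~\eqref{eq:rem}, for large $r$ this map has Lipschitz constant at most $(1+q)/2$ on a ball $\|E\|'\le c$ of fixed radius. It moves the origin by at most $C\|D_0\|_s$. For $r\ge r_0$ it is thus a contraction of this ball into itself. Its fixed point gives a stationary gain $\bar K$ with $\|\bar K-K_*\|_s\le Ce^{-cr}$, and the iterates from $E=0$ converge to it at rate $(1+q)/2$. Finally,
\[
\theta(\bar K)\le C\|\nabla f(\bar K)\|_s\le Ce^{-cr}<1/2
\]
after enlarging $r_0$. By Corollary~\ref{cor:cert}, $\bar K$ is the unique global minimizer.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
We have shown that the LQR cost agrees with its convex envelope wherever its normalized gradient has spectral norm at most $1/2$. This gives a certificate of global optimality for structured synthesis, and a first order method that reaches the certified gain from any stabilizing start. The constant is sharp for the certificate in the following computational sense: for any larger bound on $\theta_{\ca U}$, the problem is NP-hard to approximate. Networks of subexponential growth lie on the tractable side beyond a fixed communication radius.

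The threshold is a worst-case statement, and particular instances above it may still be easy. On such instances, the values $\Phi(Z_j)$ converge to a lower bound on $f_{\ca U}$. Our iteration count is polynomial in $\kappa$ and $f(K_0)$, and we have not optimized its exponent. We do not know whether Theorem~\ref{thm:net} holds on graphs of exponential growth.

\appendix
\section{Proof of Lemma~\ref{lem:chi}}\label{app}
The matrix $F_k$ has trace $-(1+k)$ and determinant $(2k+5)/4$, which gives the first claim. Let
\[
X_c=\begin{pmatrix}1/4&-1/16\\-1/16&1/4\end{pmatrix}.
\]
Direct multiplication gives $A_c^\top X_c+X_cA_c+Q_c+\ell^\top\ell=0$ and $X_ce_1+\ell^\top=-e_1/4$. Pairing the Lyapunov equation in~\eqref{eq:chi} with $X_c$ then yields
\[
\chi(a)=\tfrac12+aYa^\top+\tfrac12aYe_1 .
\]
Write $a=(k,k')$, $p=k+1/2$ and $g=1+k'$. The Lyapunov equation reads
\[
2pY_{11}+2gY_{12}=1,\qquad Y_{22}=1+2Y_{12},\qquad Y_{11}=(p+\tfrac12)Y_{12}+gY_{22}.
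\]
Solving for $Y_{12}$, and eliminating $Y_{11}$ from $\chi$ by the first equation, we find
\[
Y_{12}=\frac{1-2pg}{(2p+1)(p+2g)},\qquad \chi(k,k')=\frac{1+k}2+(k'p-k)Y_{12}+k'^2Y_{22}.
\]
At $k'=0$,
\[
Y_{12}=\frac{-2k}{(k+1)(2k+5)},\qquad \partial_gY_{12}=\frac{-2(p^2+1)}{(2p+1)(p+2)^2}.
\]
The stated formulas follow from $\chi(k,0)=(1+k)/2-kY_{12}$ and $\partial_2\chi(k,0)=pY_{12}-k\,\partial_gY_{12}$. Since $\omega'(k)=(14k^2+20k)/((k+1)^2(2k+5)^2)$, both limits of the gradient follow. \qed

\end{document}
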